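# Common Knowledge in Strategy Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the strategy space semantics of Huang and van der Meyden, agents have memoryless strategies and observational knowledge, and may be aware of some of the strategies in use. This paper studies common knowledge in a group whose members are aware of different strategies, for example each of its own. For deterministic strategies in finite environments there is a dichotomy. If some member is aware only of strategies of which all members are aware, then linearly many levels of mutual knowledge suffice, and a basic fixed sentence can be model checked in coNP. In every other case exponentially many levels may be needed, and model checking that sentence is PSPACE-complete, even if agents see the whole state until an absorbing state is reached. With perfect information throughout, polynomially many levels suffice. The paper also determines which of these forms of common knowledge are definable in epistemic strategy logic.

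## 1 Introduction

What an agent can deduce from an observation depends on which strategies it knows to be in use. Huang and van der Meyden [7, 8, 9] model this by adding an index $\sigma(j)$ whose local state is the strategy of agent $j$. The distributed knowledge operator $D_{\{i\}\cup\sigma(H)}$ then describes an agent $i$ that is aware of the strategies of group $H$. They introduced the quantifiers of their epistemic strategy logic ESL [7] to handle the corresponding common knowledge, the greatest fixpoint of
$$X\equiv\bigwedge_{i\in G}D_{\{i\}\cup\sigma(H)}(X\wedge\phi).$$

In this equation all members of $G$ are aware of the same strategies. That excludes perhaps the most ordinary situation, where each agent knows its own strategy and no other. We ask what happens to common knowledge when each member $i$ has its own set $H_i$.

For deterministic strategies, the answer turns on whether the sets $H_i$ have a least element under inclusion (Theorem 3). If they do, common knowledge in an $n$-state environment is mutual knowledge of level $2n$. Whether a proposition $p$ is common knowledge wherever a proposition $q$ holds is then a question in coNP. If they do not, $2^{\Omega(n)}$ levels may be needed, and this one question is PSPACE-complete. So awareness of no strategies and awareness of all strategies both fall on the easy side, while awareness of one's own falls on the hard side. In contrast to the completeness results stated in [7], the formula here is fixed.

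The lower bounds use very little uncertainty: agents see the entire state whenever their actions have any effect. The remaining uncertainty is essential, since under perfect information polynomially many levels suffice (Theorem 4).

We also settle which of these operators ESL defines. When all states are initial it defines all of them. For uniform strategies its quantifiers are then necessary exactly when $\bigcap_i H_i\neq\emptyset$ (Theorem 1), which proves an inexpressibility suggested in [7]. Over arbitrary finite environments, however, ESL defines only those operators that coincide with ordinary common knowledge (Theorem 2).

### 1.1 Strategy space

We recall the definitions of [7]. Fix a finite set $\mathit{Ags}$ of agents. An *environment* $\mathcal E$ has states $S$, initial states $I\subseteq S$, joint actions $\mathit{Acts}=\prod_i\mathit{Acts}_i$, a transition relation ${\to}\subseteq S\times \mathit{Acts}\times S$, an observation function $O_i$ on $S$ for each agent, and a labelling of states by propositions. Every state has a successor under every joint action. All environments here are finite. A state is *absorbing* if it is its own only successor.

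A *strategy* $\alpha_i$ assigns to each state a nonempty set of enabled actions of agent $i$. It is *deterministic* if these sets are singletons, and *uniform* if $\alpha_i(s)$ depends only on $O_i(s)$. A *profile* has one strategy for each agent. Throughout, $\Sigma$ is one of four classes of profiles:

- the *deterministic classes* $\Sigma^{det}$ and $\Sigma^{unif,det}$;
- the *nondeterministic classes* $\Sigma^{all}$ and $\Sigma^{unif}$.

A *run* consists of a profile $\alpha\in\Sigma$ and an infinite path from $I$ using actions enabled by $\alpha$. A *point* is a run together with a time. Its *global state* is $(s,\alpha)$, where $s$ is the current state. Thus $(s,\alpha)$ is a global state only if $s$ is reachable under $\alpha$. Its components at the indices $e$, $i$ and $\sigma(i)$ are $s$, $O_i(s)$ and $\alpha_i$. For any index $i$, the relation $\sim_i$ holds between points with equal $i$-components.

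The logic CTL\*K has the CTL\* operators $A,\bigcirc,U$, and operators $D_F,C_F$ for sets $F$ of indices. These quantify over the points related to the current one by $\bigcap_{i\in F}\sim_i$ and by $(\bigcup_{i\in F}\sim_i)^*$, respectively. In particular, $D_\emptyset$ ranges over all points and $C_\emptyset\phi\equiv\phi$.

ESL adds formulas $\exists x.\phi$, where $x$ ranges over global states, and atoms $\mathtt e_i(x)$, which say that $x$ and the current point have the same $i$-component. We write $\mathtt e_F(x)$ for $\bigwedge_{i\in F}\mathtt e_i(x)$. A sentence holds in $\mathcal E,\Sigma$ if it holds at time $0$ of every run.

### 1.2 Awareness Patterns

An *awareness pattern* is a family $\mathbf H=(H_i)_{i\in G}$, where $G\subseteq\mathit{Ags}$, $|G|\ge2$ and each $H_i\subseteq\mathit{Ags}$. Put $H_\cap=\bigcap_{i\in G}H_i$. The pattern is *grounded* if $H_i=H_\cap$ for some $i\in G$. Define
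$$E_{\mathbf H}\phi=\bigwedge_{i\in G}D_{\{i\}\cup\sigma(H_i)}\phi,$$
and let $C_{\mathbf H}\phi$ be the greatest fixpoint of $X\equiv E_{\mathbf H}(X\wedge\phi)$.

Call global states $(s,\alpha)$ and $(t,\beta)$ *adjacent* if, for some $i\in G$, we have $O_i(s)=O_i(t)$ and $\alpha,\beta$ agree on $H_i$. Then $C_{\mathbf H}\phi$ says that $\phi$ holds at every point whose global state is in the current connected component of this graph. The *depth* of $\mathbf H$ in $\mathcal E,\Sigma$ is the largest diameter of a component. If $d\geq1$ is at least the depth, then $C_{\mathbf H}\phi\equiv E^d_{\mathbf H}\phi$ for every $\phi$.

We often use the following immediate fact.

**(U)** If $j\notin H_\cap$, then two global states that differ only in the strategy of $j$ are adjacent.

**Lemma 1.** *Let $\mathcal E$ have $n$ states.*

*(a) If $\mathbf H$ is grounded, its depth is less than $2n$.*

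*(b) If $\Sigma$ is a nondeterministic class, the depth of $\mathbf H$ is less than $n+2|\mathit{Ags}|$. If also $H_\cap=\emptyset$, then $C_{\mathbf H}\phi\equiv C_G\phi$.*

*Proof.* The strategies of $H_\cap$ are constant on each component.

(a) Two members of a component with the same state of $\mathcal E$ are adjacent, through an agent with $H_i=H_\cap$. So each state occurs at most twice on a shortest path.

(b) Obtain $\alpha^+$ from $\alpha$ by letting every agent outside $H_\cap$ enable all its actions everywhere. Enabling more actions preserves reachability, so by (U), $(s,\alpha)$ is within distance $|\mathit{Ags}|$ of $(s,\alpha^+)$. The map $(s,\alpha)\mapsto(s,\alpha^+)$ preserves adjacency and takes at most $n$ values on each component. This gives the bound. If $H_\cap=\emptyset$, then $\alpha^+$ does not depend on $\alpha$, so the map sends any two $\sim_i$-related global states, for $i\in G$, to adjacent ones. ∎

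## 2 Expressiveness

Fix $\Sigma$ and a class of environments. We say that $C_{\mathbf H}$ is *definable* in a logic if, for every CTL\*K formula $\phi$, some sentence of the logic is equivalent to $C_{\mathbf H}\phi$ at all points in all these environments.

Both constructions in this section use *rings*, by which we mean even cycles with edges coloured alternately $1$ and $2$. We write $[v]_i$ for the edge of colour $i$ at vertex $v$. Two members of $G$ are also named $1$ and $2$.

We begin with environments in which every state is initial. Here the idea of [7] works for all patterns. The question left there is whether quantifiers are really needed, in particular for the formula $\exists x.C_G(\mathtt e_{\sigma(H)}(x)\Rightarrow\phi)$, which represents an operator of Jamroga and van der Hoek [10].

**Theorem 1.** *Consider environments with $I=S$.*

*(a) For $x$ not free in $\phi$,*
$$C_{\mathbf H}\phi\equiv\exists x.\big(\mathtt e_{\sigma(H_\cap)}(x)\wedge C_G(\mathtt e_{\sigma(H_\cap)}(x)\Rightarrow\phi)\big).$$

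*(b) For $\Sigma^{unif}$ and $\Sigma^{unif,det}$, the operator $C_{\mathbf H}$ is definable in CTL\*K if and only if $H_\cap=\emptyset$. For these classes, if $H\ne\emptyset$ and $|G|\geq2$, no CTL\*K formula is equivalent to $\exists x.C_G(\mathtt e_{\sigma(H)}(x)\Rightarrow\bigcirc\bigcirc p)$.*

*Proof.* (a) Every pair in $S\times\Sigma$ is a global state. Any chain of observations can therefore be followed with the profile fixed, and by (U) the strategies outside $H_\cap$ can be changed at will. So the component of $(s,\alpha)$ is the part of its $C_G$-class that agrees with $\alpha$ on $H_\cap$.

(b) If $H_\cap=\emptyset$, part (a) gives $C_G\phi$. For the negative claims, take $h\in H_\cap$ (respectively $h\in H$) and a number $N\ge2$.

*The environment.* Let $V$ consist of three rings $V_0,V_1,V_{01}$ of length $4N$. Put $B(v)=\{0,1\}$, except at four *special* vertices. One vertex of $V_0$ has $B(v)=\{0\}$, one of $V_1$ has $B(v)=\{1\}$, and two opposite vertices of $V_{01}$ have $\{0\}$ and $\{1\}$.

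The states are the vertices of $V$, three states $c_B$ for $\emptyset\neq B\subseteq\{0,1\}$, and absorbing states *win* and *lose*. Only *win* satisfies $p$. Agent $h$ has actions $0,1$ and the other agents have one action. State $v$ always leads to $c_{B(v)}$. State $c_B$ leads to *win* if the action of $h$ is in $B$, and to *lose* otherwise.

At $v\in V$, agents $1$ and $2$ observe $[v]_1$ and $[v]_2$. No agent distinguishes the three states $c_B$. All remaining observations are the state itself. Write $\chi(\alpha)$ for the set of actions that $\alpha_h$ enables at the states $c_B$.

*An equivalence.* For $k<N$, put $(s,\alpha)\approx_k(s',\alpha')$ if there is a permutation $\eta$ of $\{0,1\}$ such that $\chi(\alpha')=\eta\chi(\alpha)$ and one of the following holds:

- $s=s'$ is *win* or *lose*;
- $s=c_B$ and $s'=c_{\eta B}$;
- $s,s'\in V$, and a colour-preserving isomorphism of their radius-$k$ neighbourhoods takes $s$ to $s'$ and changes the labels $B(v)$ by $\eta$.

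This is an equivalence relation. It respects $p$, and it is a bisimulation for the transitions between global states. We claim the following for the relation $R$ of any epistemic operator other than $C_\emptyset$:

$(*)$ If $(s,\alpha)\approx_{k+1}(s',\alpha')$ and $(s,\alpha)\,R\,(t,\beta)$, then $(s',\alpha')\,R\,(t',\beta')$ for some $(t',\beta')\approx_k(t,\beta)$.

The environment has an automorphism that exchanges the two actions, exchanges $V_0$ with $V_1$ and $c_{\{0\}}$ with $c_{\{1\}}$, and rotates $V_{01}$ by half a turn. It preserves $R$ and sends each global state to an equivalent one. So we may assume that $\eta$ is the identity in the hypothesis of $(*)$.

The relation for $D_F$ is a condition on $s,t$, possibly together with the condition $\alpha=\beta$. The condition on states is either vacuous, or relates a vertex of $V$ only to itself and possibly its neighbour of one fixed colour. If it is vacuous, or if $s\notin V$ (so that $s=s'$), take $t'=t$. Otherwise take $t'$ to be the image of $t$ under the isomorphism. Take $\beta'=\alpha'$ if equal profiles are required, and $\beta'=\beta$ if not.

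The relation for $C_F$ is universal if $F$ contains some $\sigma(j)$ and another index. Otherwise it is a single relation $\sim_i$, unless $F$ contains both $1$ and $2$. In this last case it ignores profiles, and on $V$ it relates the vertices of the same ring. For $s\notin V$, take $(t',\beta')=(t,\beta)$. For $s\in V$, at most one special vertex lies within distance $k$ of $t$.

- If there is none, take $\beta'=\beta$ and any $t'$ in the ring of $s'$ with the same property.
- If there is one, take $t'$ in the same position relative to a special vertex in the ring of $s'$. Let $\eta$ match the labels of the two special vertices, and choose $\beta'$ with $\chi(\beta')=\eta\chi(\beta)$.

This proves $(*)$.

*Conclusion.* By induction on formulas, two points whose futures are pointwise $\approx_k$-equivalent agree on all CTL\*K formulas with at most $k$ nested epistemic operators. The case of $A$ uses bisimulation. The epistemic cases use $(*)$ to match a global state and then bisimulation to match its future.

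Take $u\in V_0$ and $u'\in V_{01}$ at distance $N$ from the special vertices of their rings, and take $\alpha$ with $\chi(\alpha)=\{0\}$. Then $(u,\alpha)\approx_{N-1}(u',\alpha)$. Both $C_{\mathbf H}\bigcirc\bigcirc p$ and the quantified formula in (b) hold at $(u,\alpha)$, since action $0$ wins from all of $V_0$. Both fail at $(u',\alpha)$, since no strategy guarantees a win from both special vertices of $V_{01}$. As $N$ was arbitrary, the claims follow. ∎

A parenthetical remark in [7] warns that its translation needs care over initial states. The difficulty is that a chain for $C_G$ may pass through states that are unreachable under the strategies named by $x$. The next result shows that no other ESL formula avoids this difficulty.

**Theorem 2.** *Consider all finite environments. For the deterministic classes, $C_{\mathbf H}$ is definable in ESL if and only if every $H_i$ is empty. For the nondeterministic classes, it is definable in ESL if and only if $H_\cap$ is empty. In each definable case it coincides with $C_G$.*

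*Proof.* The positive claims follow from the definition and Lemma 1(b). In the other cases we may name the agents so that some agent $h$ is in $H_1$, with $h\in H_\cap$ for the nondeterministic classes.

*The environments.* Let $M$ be a union of rings with two marked vertices $u_0,u_1$. The environment $\mathcal E_M$ has one initial state $\iota$, and absorbing states $(v,b)$ for $v\in M$ and $b\in\{0,1\}$. Agent $h$ has actions $0,1$ and the other agents have one action. At $\iota$, action $b$ may lead to any state $(v,b)$. Proposition $q$ holds only at $(u_0,0)$, and $p$ fails only at $(u_1,0)$.

Every agent distinguishes $\iota$ from the other states. At $(v,b)$:

- agent $1$ observes $[v]_1$;
- agent $2$ observes $[v]_2$ if $b=0$, and a fresh constant if $b=1$;
- the other members of $G$ observe the state;
- agents outside $G$ observe a constant.

The sentence $\Box(q\Rightarrow\neg C_{\mathbf H}p)$ holds in $\mathcal E_M$ if and only if $u_0$ and $u_1$ lie on the same ring. If they do, a path between them can be followed with the profile fixed. Suppose they do not, and start from $((u_0,0),\alpha)$ with $\alpha_h(\iota)=\{0\}$. Every step preserves the two conditions $b=0$ and $\alpha_h(\iota)=\{0\}$. Indeed, a step that keeps $\alpha_h$ preserves both. A step that changes $\alpha_h$ occurs only for a deterministic class and is not through agent $1$, so it keeps $b=0$, which forces $\alpha_h(\iota)=\{0\}$. Hence we stay on the ring of $u_0$, and $C_{\mathbf H}p$ holds.

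Now let $M$ be a ring of length $4N$ with $u_0,u_1$ opposite. Let $M'$ consist of two rings of length $2N$, with one marked vertex on each. By Hanf locality [11, Ch. 4], for each $k$ and all large $N$, the structures $M$ and $M'$ agree on first-order sentences of quantifier rank at most $k$. We show that $\mathcal E_M$ and $\mathcal E_{M'}$ then agree on ESL sentences of length less than $k$, which completes the proof.

*Translation to first-order logic.* The two environments have equally many states, and equally many observations for each agent. Identify their profiles by a bijection that preserves $\alpha_h(\iota)$. In either system, the points are then exactly the pairs $(v,\tau)$, where $v$ is the vertex chosen by the run, and the *tag* $\tau$ gives the profile, the bit $b$ and the time.

For fixed tags $\tau,\tau'$, each relation in the semantics holds between $(v,\tau)$ and $(w,\tau')$ according to a quantifier-free condition on $v,w$, the same for $M$ and $M'$. This is immediate for $\sim_i$, $D_F$, $A$ and $C_\emptyset$. For $C_F$ with $F\ne\emptyset$ there are three cases.

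- If $F$ contains some $\sigma(j)$ and another index, the relation is universal, since one can pass through $\iota$ and change the profile there.
- Otherwise, if $F$ contains both $1$ and $2$, or an agent outside $G$, its two classes are the points at time $0$ and the later points.
- Otherwise it is a single relation $\sim_i$.

Represent the value of each variable by a point with that global state, and fix the tags of these points and of the current point. By induction, an ESL formula $\phi$ is then equivalent to a first-order formula about the corresponding vertices, of rank at most $|\phi|$, and the same for $M$ and $M'$. Atoms give quantifier-free conditions. The operators $\bigcirc$ and $U$ give Boolean combinations over tags. Each of $\exists x,A,D_F,C_F$ gives one vertex quantifier and a Boolean combination over tags. Infinite combinations reduce to finite ones, since there are finitely many inequivalent formulas of given rank in given variables. Quantifying over runs at time $0$ adds one to the rank. ∎

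This bears on the proposal in [7] to use ESL for knowledge-based programs [4] with common knowledge tests. A uniform profile $\alpha$ *implements* such a program if, at each state reachable under $\alpha$, it enables exactly the actions prescribed when the tests are evaluated over the runs of $\alpha$ alone. The proposal cannot be realized by a formula that depends only on the program.

**Corollary.** *Let agents $1$ and $2$ have one action each, and let agent $3$ have the program*
$$\textbf{if }D_{\{3\}}A\bigcirc(q\Rightarrow C_{\{1,2\}}p)\textbf{ then }0\textbf{ else }1.$$
*For $\Sigma^{unif}$ and $\Sigma^{unif,det}$, no ESL sentence holds in exactly those finite environments where this program has an implementation. This remains true for environments whose propositions record the last joint action.*

*Proof.* Use the environments above with $G=\{1,2\}$ and $h=3$. If agent $3$ plays $1$ at $\iota$, the test there is vacuously true, so the profile is not an implementation. If it plays $0$, the test is true exactly when $u_0,u_1$ lie on different rings. Its action at its other observation affects no test, and can be chosen as prescribed. So $\mathcal E_{M'}$ has an implementation and $\mathcal E_M$ has none.

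To record actions, add the last action of agent $3$ to the states $(v,b)$ as an unobserved component, and add its sequence of actions to the tags. Agent $3$ has the same two observations in both environments, so the tags still coincide and the translation is unchanged. ∎

## 3 Model Checking

We now fix the pattern and consider the single sentence
$$\theta_{\mathbf H}=\Box(q\Rightarrow C_{\mathbf H}p).$$
The input is an explicitly given environment. The sentence fails exactly when a global state satisfying $q$ is connected to one satisfying $\neg p$.

For the nondeterministic classes, every profile on such a path can be replaced by the profile that enables everything, so the problem is solvable in polynomial time. For the deterministic classes there is no such profile. Each change of strategy must keep the current state reachable, and this can force long detours.

**Theorem 3.** *Let $\Sigma$ be $\Sigma^{det}$ or $\Sigma^{unif,det}$, and let $\mathbf H$ be an awareness pattern.*

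*(a) If $\mathbf H$ is grounded, its depth in an $n$-state environment is less than $2n$, and model checking $\theta_{\mathbf H}$ is in coNP. For $\Sigma^{unif,det}$ it is coNP-complete.*

*(b) If $\mathbf H$ is not grounded, model checking $\theta_{\mathbf H}$ is PSPACE-complete, and for every $k\geq1$ there is an environment with $O(k)$ states in which the depth is at least $2^k$. Both lower bounds hold with one initial state, deterministic transitions, two actions per agent, and every agent observing every non-absorbing state exactly.*

*Proof of (a).* By Lemma 1(a), failure is witnessed by at most $2n$ global states. Their reachability and adjacency can be checked in polynomial time.

For hardness we use the familiar encoding of satisfiability by uniform strategies (cf. [15]). Given a CNF formula, take a state for each occurrence of a literal, starting at the first literal of the first clause. One agent observes only the variable concerned and plays a truth value. A satisfying value leads to the next clause, or after the last clause to a state labelled $q$. The other value leads to the next literal, or after the last literal of the clause to a sink. Let $p$ be false everywhere. Then $\theta_{\mathbf H}$ holds if and only if the formula is unsatisfiable. ∎

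*Proof of (b).* A violating path can be guessed one global state at a time, so the problem is in PSPACE by Savitch's theorem.

For the lower bounds, let $\Phi=Q_1x_1\cdots Q_kx_k\,\psi$ be a quantified Boolean formula, where $k\geq1$ and $\psi$ has $m\geq1$ nonempty clauses. We express its truth as connectivity in a graph of stack configurations, and then store the stack in the strategies.

**Step 1: configurations.** We define an undirected *control graph*. Each node has a *level* in $\{0,\dots,k\}$, and some nodes have a *guard* of the form $x_j=b$. There are unguarded nodes $\mathit{in}_j,\mathit{out}_j$ at each level $j$.

- If $Q_j=\exists$, join $\mathit{in}_{j-1}$ to $\mathit{in}_j$ and $\mathit{out}_{j-1}$ to $\mathit{out}_j$.
- If $Q_j=\forall$, add nodes $g_j^0,g_j^1$ of level $j$, where $g_j^b$ has guard $x_j=b$, and an unguarded node $\mathit{mid}_j$ of level $j-1$. Join $g_j^0$ to $\mathit{in}_{j-1}$ and $\mathit{in}_j$. Join $g_j^1$ to $\mathit{out}_{j-1}$ and $\mathit{in}_j$. Join $\mathit{mid}_j$ to $\mathit{out}_j$.
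- At level $k$, take unguarded nodes $\mathit{in}_k=c_0,c_1,\dots,c_m=\mathit{out}_k$. For each literal of clause $r$, add a *literal node* of level $k$, guarded by that literal and joined to $c_{r-1}$ and $c_r$.

A *configuration* is a pair $(u,a)$, where $u$ is a node and $a$ is a bit string that has length the level of $u$ and satisfies its guard. Call two strings *comparable* if one is a prefix of the other. Configurations are joined when their nodes are joined and their strings are comparable.

For $|a|=k$, the configurations $(c_0,a)$ and $(c_m,a)$ are connected through clause and literal nodes exactly when $a$ satisfies $\psi$. Regard this part of the graph as a network with these two poles.

For $|a|=j-1$, the network with poles $(\mathit{in}_{j-1},a)$ and $(\mathit{out}_{j-1},a)$ is built from the networks for $a0$ and $a1$, which meet the rest of the graph only at their poles. If $Q_j=\exists$ they are placed in parallel. If $Q_j=\forall$ they are placed in series, through $(\mathit{mid}_j,a)$.

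By induction, $(\mathit{in}_0,\varepsilon)$ is connected to $(\mathit{out}_0,\varepsilon)$ if and only if $\Phi$ is true. For $\Phi_k=\forall x_1\cdots\forall x_k\,(x_k\vee\neg x_k)$ they are connected, at distance at least $2^k$.

**Step 2: the environment.** Put $J=\mathit{Ags}\setminus H_\cap$. Since $\mathbf H$ is not grounded, every $H_i$ meets $J$. Also, the family has two distinct minimal sets, say $H_1$ and $H_2$. Neither of these contains $J$, since neither is $\mathit{Ags}$.

All agents have actions $0,1$, but only the actions of $J$ have any effect. There is an absorbing *dead* state. For each ordered pair $(u,u')$ of joined nodes there is an absorbing *terminal*, said to be *at* $u$. There, agent $1$ observes $u$ and agent $2$ observes $\{u,u'\}$. All other observations are the state itself. Proposition $q$ holds exactly in the terminals at $\mathit{in}_0$, and $p$ fails exactly in those at $\mathit{out}_0$.

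Every other state has two outgoing edges, numbered $0$ and $1$, and is of one of two kinds.

- At a *lock*, edge $b$ is taken if all agents in $J$ play $b$. If they disagree, the next state is the dead state.
- At a *fork*, the edge taken is the maximum of the actions of $J$.

A *switch* is a chain of forks, one for each of a given list of *exits*. Edge $1$ of a fork leads to its exit. Edge $0$ leads to the next fork, or from the last fork to the dead state. A switch without exits is the dead state. The locks and switches are as follows, for $b\in\{0,1\}$.

| Component | Kind | Leads to |
|---|---|---|
| $Z_0$ (initial) | switch | $X_1$, and the terminals at nodes of level $0$ |
| $X_j$, $1\le j\le k$ | lock | $Z_j^b$ by edge $b$ |
| $Z_j^b$, $1\le j\le k$ | switch | the terminals at nodes of level $j$ that are unguarded or have guard $x_j=b$; also $Y_j^b$ if $j<k$, and every $Y_l^c$ if $j=k$ |
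| $Y_j^b$, $1\le j<k$ | lock | $X_{j+1}$ by edge $0$, and $T_j^b$ by edge $1$ |
| $T_j^b$, $1\le j<k$ | switch | the terminals at literal nodes with guard $x_j=1-b$ |

The environment can be built in polynomial time. Its number of states is linear in $k$ plus the number of occurrences of literals.

**Step 3: routes.** A *route* is a simple path from the initial state to a terminal. Strategies are memoryless and everything is deterministic, so each global state at a terminal determines a route. Two routes are *compatible* if they leave each common lock by the same edge. Two terminals are *close* if agent $1$ or agent $2$ cannot distinguish them.

*Claim A. If a global state at a terminal is adjacent to another global state, then the latter is at a close terminal, and their routes are compatible.*

The first part follows from the observations. For the second, the profiles agree on some $H_i$, and hence on an agent of $J$. At a lock on both routes, the action of this agent is the edge taken by each.

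*Claim B. Two global states with close terminals, compatible routes and the same strategies for $H_\cap$ are connected.*

A function $f:S\to\{0,1\}$ that vanishes on terminals is a uniform strategy for any agent. Say that $f$ *follows* a route $P$ if it gives the edge taken at each nonterminal state of $P$. In a profile with route $P$, we can replace the strategies of $J$ by such an $f$ one at a time without changing the route. By (U), all global states with route $P$ and given strategies for $H_\cap$ are therefore connected.

Given compatible routes $P,P'$, choose $f,f'$ that follow them and agree on all locks. Let $i\in\{1,2\}$ be unable to distinguish their terminals, and choose $j\in J\setminus H_i$. Let all agents of $J\setminus\{j\}$ play $\min(f,f')$. The route is $P$ if $j$ plays $f$, and $P'$ if $j$ plays $f'$. These two global states are adjacent through $i$, which proves Claim B.

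Every route begins along a line $Z_0,X_1,Z_1^{a_1},Y_1^{a_1},X_2,\dots$ and leaves it in one of three ways.

1. It goes from $Z_0$ or $Z_l^{a_l}$ directly to a terminal at a node $u$. Then $(u,a_1\cdots a_l)$ is a configuration, with $l=0$ in the case of $Z_0$.
2. It goes from $Z_k^{a_k}$ to some $Y_j^c$. Since the route is simple, $c=1-a_j$, and it cannot continue to $X_{j+1}$. So it passes through $T_j^c$ to a terminal at a literal node $u$ with guard $x_j=a_j$. Again $(u,a_1\cdots a_k)$ is a configuration.
3. It leaves some $Y_j^{a_j}$ by edge $1$, and ends in a terminal at a literal node.

Call routes of the first two kinds *honest*, and say that they *represent* the stated configuration. For each configuration $(u,a)$ and each terminal at $u$, exactly one honest route to that terminal represents $(u,a)$.

Two honest routes are compatible exactly when their strings are comparable. Necessity follows from the locks $X_j$. For sufficiency, let $a$ be the longer string. Either route can leave $X_j$ only by edge $a_j$, $Y_j^{a_j}$ only by edge $0$, and $Y_j^{1-a_j}$ only by edge $1$.

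A route of the third kind is incompatible with every honest route whose string has length $k$. If the two agree at $X_1,\dots,X_j$, then they disagree at $Y_j^{a_j}$.

**Step 4: correctness.** Consider a path of adjacent global states that starts where $q$ holds. Its first route is honest and represents $(\mathit{in}_0,\varepsilon)$. Suppose that one of its routes is honest and represents $(u,a)$. By Claim A, the next route is compatible with it and ends at a node equal or joined to $u$. Literal nodes and their neighbours have level $k$, so that next route is not of the third kind. It is therefore honest, and represents a configuration equal or joined to $(u,a)$. Thus a path of length $d$ from $q$ to $\neg p$ gives a path of length at most $d$ from $(\mathit{in}_0,\varepsilon)$ to $(\mathit{out}_0,\varepsilon)$.

Conversely, fix the strategies of $H_\cap$. By Claim B, all global states representing one configuration are connected. So are those representing joined configurations $(u,a)$ and $(u',a')$, through the terminals $(u,u')$ and $(u',u)$.

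Hence $\theta_{\mathbf H}$ fails if and only if $\Phi$ is true, which proves PSPACE-hardness. For $\Phi_k$ the environment has $O(k)$ states and the depth is at least $2^k$. ∎

In this construction the locks already restrict changes of strategy at fully observed states. One might therefore expect exponential depth under perfect information too. In fact, making the terminals distinguishable is enough to rule it out.

**Theorem 4.** *Let $\mathcal E$ have $n$ states, let every $O_i$ be injective, and let $\Sigma$ be a deterministic class. Then every awareness pattern has depth at most $4(n+1)(|\mathit{Acts}|+|\mathit{Ags}|)$.*

*Proof.* Add a new, unique initial state $\iota$ that leads to all the old initial states under every action. Fixing the action at $\iota$ embeds the old graph in the new one, and forgetting it preserves adjacency. So it suffices to bound the diameter of a new component $K$ whose state $s$ is an old state. (By injectivity, all members of a component have the same state.)

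Regard profiles as maps from states to joint actions. Let $\mathcal F\supseteq K$ be the set of profiles that reach $s$ and agree with $K$ on $H_\cap$. Two of these are adjacent when they agree on some $H_i$. Write $d$ for distance in $\mathcal F$, and put $r=|\mathit{Acts}|+|\mathit{Ags}|$.

**Step 1: one state at a time.** We show that for $\tau,\beta\in\mathcal F$,
$$d(\tau,\beta)\le2\sum_{v}\min\{d(\tau,\gamma):\gamma\in\mathcal F,\ \gamma(v)=\beta(v)\}.\tag{1}$$

List the states as $v_1,\dots,v_{n+1}$, beginning with a simple $\beta$-path from $\iota$ to $s$, read backwards. Let $\rho_l$ overwrite a profile by $\beta$ on $v_1,\dots,v_l$. This maps $\mathcal F$ into $\mathcal F$. If the whole $\beta$-path has been overwritten, it leads to $s$. Otherwise, follow a path of the original profile to the first overwritten state and continue along the $\beta$-path. The map $\rho_l$ also preserves adjacency, so it does not increase distances.

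If $\gamma(v_l)=\beta(v_l)$, then $\rho_{l-1}\gamma=\rho_l\gamma$, and hence $d(\rho_{l-1}\tau,\rho_l\tau)\le2d(\tau,\gamma)$. Since $\rho_0\tau=\tau$ and $\rho_{n+1}\tau=\beta$, summing gives (1).

**Step 2: a central profile.** Put $\Lambda(v)=\{\gamma(v):\gamma\in K\}$. Let $W$ be the directed graph with an edge from $v$ to $w$ when some action in $\Lambda(v)$ permits that transition.

Let $\iota=z_0,z_1,\dots,z_m=s$ be the states that lie on every path from $\iota$ to $s$ in $W$. They occur in the same order on every simple such path. Let $U_j$ be the set of states that occur strictly between $z_j$ and $z_{j+1}$ on one of these simple paths. The sets $U_j$ are disjoint, since a state in $U_j\cap U_l$ with $j<l$ would give a path avoiding $z_{j+1}$.

Each state of $U_j$ is avoided by some path from $z_j$ to $z_{j+1}$ through $U_j$. By Menger's theorem there are two such paths $P_j,P'_j$ with no common interior state. (If there is an edge from $z_j$ to $z_{j+1}$, take both to be that edge.) Every state of $U_j$ reaches $z_{j+1}$ through $U_j$. So the parts of $P_j,P'_j$ after $z_j$ extend to a spanning tree of $U_j\cup\{z_{j+1}\}$ directed towards $z_{j+1}$.

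Choose $\tau(v)\in\Lambda(v)$ for every $v$, so as to permit all the tree edges and the first edge of each $P_j$. Then $\tau\in\mathcal F$.

**Step 3: the bound.** We claim that for every $v$ and $a\in\Lambda(v)$, some $\gamma\in\mathcal F$ has $\gamma(v)=a$ and $d(\tau,\gamma)\le r$.

Suppose first that $v=z_j$ with $j<m$. Each action in $\Lambda(z_j)$ belongs to a profile of $K$, whose simple paths to $s$ lie in $W$ and pass through $z_j$. That action therefore permits an edge into $U_j\cup\{z_{j+1}\}$. So $\tau[z_j\mapsto a']\in\mathcal F$ for all $a'\in\Lambda(z_j)$.

Since $K$ is connected, $\tau(z_j)$ is linked to $a$ by a sequence in $\Lambda(z_j)$ whose consecutive terms agree on some $H_i$. Removing repetitions gives $d(\tau,\tau[z_j\mapsto a])<|\mathit{Acts}|$.

For any other $v$, there is a profile within distance $|\mathit{Acts}|$ of $\tau$ that has a path to $s$ using no edge out of $v$. If $v$ is interior to some $P_j$, change $\tau(z_j)$ as above so as to permit $P'_j$. Otherwise take $\tau$ itself. In this profile, we can change the action at $v$ to $a$ one agent at a time while remaining in $\mathcal F$. By (U), this takes at most $|\mathit{Ags}|$ steps, which proves the claim.

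By (1), every $\beta\in K$ is within distance $2(n+1)r$ of $\tau$. The theorem follows. ∎

## 4 Conclusions

Awareness of strategies has mostly been studied for agents with perfect recall. Maubert and Murano [12] contrast informed and uninformed semantics. Belardinelli et al. [2] give each agent its own set of known strategies, which is the idea behind our patterns. Sierra Miranda and Studer [16] extend this to higher-order and common knowledge of strategies, and prove decidability of model checking for formulas without common knowledge operators. Abstractly, $C_{\mathbf H}$ is an instance of the common distributed knowledge of Baltag and Smets [1]. We know of no earlier classification of these operators by pattern.

The closest hardness result is van der Meyden's [13], for common knowledge under perfect recall. An agent that knows the time and has a deterministic strategy depending only on the time can reconstruct its past actions, so that setting is related to the pattern $H_i=\{i\}$ with uniform strategies. Theorem 3 covers every pattern that is not grounded, and its PSPACE lower bound does not depend on uniformity.

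The dichotomy resembles that of Gopalan et al. [5] for the solution graphs of Boolean formulas. Evaluating a quantified formula by reversible moves is familiar from Hearn and Demaine [6], and testing a variable by returning to an unused vertex comes from Schaefer's reduction for Geography [14]. Overwriting a path from its end, as in Theorem 4, is a standard way to change routing tables without creating loops.

The obstruction in Theorem 2 is related to the fact that relativized common knowledge is more expressive than common knowledge [3]. The theorem shows that the gap persists in strategy space, even with quantifiers and temporal operators. Adding relativized common knowledge would define the fixpoint considered in [7], by confining chains to $\mathtt e_{\sigma(H)}(x)$. For patterns that are not grounded, Theorem 3 gives a stronger obstruction. With deterministic strategies, not even a second-order sentence about the environment can express $\theta_{\mathbf H}$, unless the polynomial hierarchy equals PSPACE.

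Our PSPACE-hardness proof uses both simultaneous moves and cycles in the environment. It would be interesting to determine the complexity of $\theta_{\mathbf H}$ for $\Sigma^{det}$ when either is excluded.

## References

1. A. Baltag and S. Smets. Learning what others know. *LPAR*, 2020.
2. F. Belardinelli, S. Knight, A. Lomuscio, B. Maubert, A. Murano and S. Rubin. Reasoning about agents that may know other agents' strategies. *IJCAI*, 2021.
3. J. van Benthem, J. van Eijck and B. Kooi. Logics of communication and change. *Information and Computation* 204, 2006.
4. R. Fagin, J. Y. Halpern, Y. Moses and M. Y. Vardi. *Reasoning About Knowledge*. MIT Press, 1995.
5. P. Gopalan, P. G. Kolaitis, E. Maneva and C. H. Papadimitriou. The connectivity of Boolean satisfiability: computational and structural dichotomies. *SIAM Journal on Computing* 38, 2009.
6. R. A. Hearn and E. D. Demaine. PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation. *Theoretical Computer Science* 343, 2005.
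7. X. Huang and R. van der Meyden. An epistemic strategy logic (extended abstract). *Strategic Reasoning*, 2014. arXiv:1404.0838.
8. X. Huang and R. van der Meyden. A temporal logic of strategic knowledge. *KR*, 2014.
9. X. Huang and R. van der Meyden. An epistemic strategy logic. *ACM Transactions on Computational Logic* 19(4), 2018.
10. W. Jamroga and W. van der Hoek. Agents that know how to play. *Fundamenta Informaticae* 63, 2004.
11. L. Libkin. *Elements of Finite Model Theory*. Springer, 2004.
12. B. Maubert and A. Murano. Reasoning about knowledge and strategies under hierarchical information. *KR*, 2018.
13. R. van der Meyden. Common knowledge and update in finite environments. *Information and Computation* 140, 1998.
14. T. J. Schaefer. On the complexity of some two-person perfect-information games. *Journal of Computer and System Sciences* 16, 1978.
15. P.-Y. Schobbens. Alternating-time logic with imperfect recall. *Electronic Notes in Theoretical Computer Science* 85(2), 2004.
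16. B. Sierra Miranda and T. Studer. Knowledge and common knowledge of strategies. arXiv:2510.19298, 2025.
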